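# Smoothness Control Replaces Width in Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Baker, Hauck and Wang [arXiv:2410.14604] add a smoothness control term (SCT) to the graph convolutional layer. They show that it can tune one number, the normalized smoothness, for one input and one layer. We determine what the term can do over many layers and for all inputs at once. On any finite set of connected graphs, every ReLU or leaky ReLU graph convolutional network (GCN) with $d$ input and $c$ output channels can be approximated, uniformly on bounded sets, by a GCN with SCT of width $d+c+8$ and without skip connections. The width does not depend on the graphs, and the depth does not depend on the accuracy. For scalar outputs the width is optimal up to an additive constant. Without the pooled part of the SCT, no graph-independent width suffices. The proof has three steps: (1) one channel can keep a coloring of the nodes although it is smoothed in every layer; (2) pooling refines this coloring until the smoothing can be undone exactly; (3) the resulting discontinuous program can be made continuous without leaving an exceptional set of inputs.

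## 1. Introduction

Take a connected undirected graph on $n$ nodes, with adjacency matrix $A$ and degree matrix $D$. Put $\tilde A=A+I$, $\tilde D=D+I$ and
$$G=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}.$$
Let $e$ be the positive unit vector with $Ge=e$. A GCN [14] transforms features $H^0\in\mathbb R^{d\times n}$ by $H^l=\sigma(W^lH^{l-1}G)$. Throughout, $\sigma(t)=\max\{t,at\}$ with a fixed $0\le a<1$.

Every channel is multiplied by $G$ in every layer. Under a bound on the weights, this drives all channels toward the line spanned by $e$, which is known as over-smoothing [5, 18]. Wang et al. [22] respond by adding a term $\alpha e^\top$, where $\alpha$ is learned from the pooled features $He$. We use an affine instance of their term and also allow an ordinary bias $\beta^l$:
$$Z^l=W^lH^{l-1}G+\alpha^le^\top+\beta^l\mathbf 1^\top,\qquad \alpha^l=U^lH^{l-1}e+b^l,\qquad H^l=\sigma(Z^l).\tag{1}$$
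A *GCN-SCT* of depth $L$ outputs $Z^L$. Its *width* is the largest number of rows of $H^1,\dots,H^{L-1}$. The same parameters can be used on every graph. Setting $U^l=0$ and $b^l=0$ gives the standard GCN.

The theory in [22] describes the normalized smoothness that one layer can reach from a given input. The purpose of the term is broader: it should make depth useful. In fully connected ReLU networks, depth is useful in a precise sense, because it can replace width. Width $d+c$ suffices to approximate every wider network [10]. The construction keeps the input in $d$ neurons and works through the target one piece at a time.

A GCN cannot keep its input in this way. While one piece is being treated, the stored input is smoothed again, and $\sigma$ does not commute with $G$. Approximate inversion of $G$ is circular, since higher accuracy needs more layers and each layer adds smoothing. We show that the SCT removes this obstacle on every graph.

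### 1.1 Our Contribution

- We prove that a GCN-SCT of width $d+c+8$ uniformly approximates any GCN or GCN-SCT, simultaneously on all connected graphs up to a given size. No assumption is made on spectra, symmetries or distinctness of features. See Theorem 3.1.
- One depth serves all accuracies and all bounded input sets, and so does every larger depth of the same parity.
- Under a spectral condition, the same width suffices to imitate architectures with skip connections, including GCNII and EGNN. On almost every graph it suffices for every continuous map. See Corollary 3.4.

For comparison, an elementary count shows that without pooling the width must grow with the graph (Proposition 3.3).

### 1.2 Additional Related Works

Uniform approximation theorems for message passing [2, 9] place no bound on the width. One channel can match the distinguishing power of color refinement when the features are discrete [1, 4]. Recurrent networks of fixed size can do so for features of finite precision [19]. These constructions let a node read its own state, and they do not give uniform approximation over a continuum of inputs. The effect of the missing self-term in a GCN is studied in [8]. The depth–width lower bounds of [16] assume limited precision, which we do not. We know of no earlier uniform approximation theorem for graph convolution that holds on all graphs with a graph-independent width. The recent preprint [25] concerns interpolation by deep graph networks, and we have not compared its statements with ours.

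Mean subtraction as a remedy for over-smoothing is analyzed in [20, 24]. Those works study collapse of the features rather than the class of computable maps.

We borrow four ideas. Neurons serve as registers, as in [10, 13]. Colorings are encoded with linearly independent reals, as in [4]. Our reading and writing steps are the Vandermonde arguments of linear control theory. Exceptional regions are removed by repeating a construction, as in [17].

### 1.3 Notation and Organization

**Notation.** We write $t_+=\max\{t,0\}$, $\odot$ for the entrywise product, and $\|\cdot\|_\infty$ for the largest absolute entry. We fix a finite set $\mathcal G$ of connected graphs, each with at most $n$ nodes.

**Organization.** Section 2 contains preliminaries, and Section 3 states the main results. Section 4 builds an exact but discontinuous program, and Section 5 converts it into a network. Proofs are in the appendices.

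## 2. Preliminaries and Existing Results

### 2.1 Random-Walk Coordinates

Regard each channel as a function on the nodes and divide it entrywise by $e$. Since $\sigma$ is positively homogeneous, (1) becomes
$$z^l=W^lPh^{l-1}+U^l\Pi h^{l-1}+b^l\mathbf 1+\beta^l\kappa,\qquad h^l=\sigma(z^l).\tag{2}$$
Here $P=\tilde D^{-1}\tilde A$ and $\Pi f=(\sum_v\pi_vf_v)\mathbf 1$ act on each channel, with $\pi_v=e_v^2$. Also $\kappa_v=1/e_v$. When ordinary biases are excluded, we set $\kappa=0$ instead. All arguments in Sections 4 and 5 apply to both choices.

We use the following standard facts.

- $P\mathbf 1=\mathbf 1$, $\Pi P=P\Pi=\Pi$, and $\|Pf\|_\infty\le\|f\|_\infty$.
- $P$ is self-adjoint for $\langle f,g\rangle=\sum_v\pi_vf_vg_v$. Its eigenvalues lie in $(-1,1]$, and $P^t\to\Pi$ [18].
- $P$ is a bijection of its range. Negative powers refer to the inverse there.
- The orthogonal projection $R$ onto the range of $P$ is a polynomial in $P^2$ with no constant term.

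They also hold on a disjoint union of graphs, with $P$ and $\Pi$ acting blockwise. We denote the input in these coordinates by $x=(x_1,\dots,x_d)$ and put $\xi_i=Px_i$.

### 2.2 Expressions

**Definition 2.1.** An *expression* assigns a function on the nodes to each graph in $\mathcal G$ and each input. Expressions and their *parities* in $\mathbb Z/2$ are generated by these rules.

1. Each $\xi_i$ has parity $0$. The functions $\mathbf 1$ and $\kappa$ have both parities.
2. Linear combinations and positive parts of expressions of parity $p$ have parity $p$.
3. If $g$ has parity $p$, then $Pg$ has parity $p+1$, and $\Pi g$ has both parities.

Expressions are Lipschitz in $x$. By (2), each channel of $z^l$ is an expression of parity $l-1$.

### 2.3 Two Existing Results

*Hoffman's bound* [11]. Let $\ell_1,\dots,\ell_k$ be affine functions on $\mathbb R^N$, and suppose that $Q=\{\ell_1\le0,\dots,\ell_k\le0\}$ is nonempty. Then there is a constant $C$ such that $\operatorname{dist}(x,Q)\le C\max_i\ell_i(x)_+$ for all $x$.

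*Universal approximation* [15]. Fully connected networks with one hidden layer and activation $\sigma$ are dense in the continuous functions on any compact subset of $\mathbb R^N$.

## 3. Effects of the Control Term: Depth in Place of Width

**Theorem 3.1.** *Let $F$ be a GCN-SCT with $d$ input channels, $c$ output channels, depth $L_F$ and any width. There is $L_0=L_0(F,\mathcal G)$ with the following property. For every $L\ge L_0$ with $L\equiv L_F\pmod 2$, and all $\rho,\varepsilon>0$, there is a GCN-SCT $F'$ of depth $L$ and width $d+c+8$ such that*
$$\|F'(H)-F(H)\|_\infty\le\varepsilon$$
*for every graph in $\mathcal G$ and every input with $\|H\|_\infty\le\rho$.*

*Each $U^l$ of $F'$ has at most one nonzero entry, which is on the diagonal. If $F$ has no ordinary biases, neither does $F'$.*

The channelwise pooling of the first architecture in [22], together with the constants $b^l$, is therefore enough. We prove a more general statement.

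**Theorem 3.2.** *The conclusion of Theorem 3.1 holds, with $L\equiv p+1\pmod 2$, for any map whose $c$ channels in random-walk coordinates are expressions of parity $p$ with values in the range of $P$.*

### 3.1 Sharpness

On the one-node graph, a GCN-SCT is a fully connected network. Such networks need width at least $d+1$ [10, 12]. They also need width at least $c$, since otherwise the output lies in a proper affine subspace. So for $c=1$ the best width in Theorem 3.1 lies between $d+1$ and $d+9$.

The pooled term cannot be dropped. This follows from a count of breakpoints in the style of [21].

**Proposition 3.3.** *Let $n\ge4$ be not divisible by $3$. On the $n$-cycle, there are a two-layer GCN $F$ with biases and $d=c=1$, and a number $\varepsilon>0$, with the following property. Every network (1) with all $U^l=0$ and width at most $n/3-1$, whatever its depth, differs from $F$ by more than $\varepsilon$ at some input with $\|H\|_\infty\le2$.*

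With pooling, ten channels suffice for the same target, for every $n$.

### 3.2 Implications for Other Models

**Corollary 3.4.** *Fix a connected graph and allow ordinary biases. The following maps $\mathbb R^{d\times n}\to\mathbb R^{c\times n}$ can be approximated, uniformly on compact sets, by GCN-SCTs of width $d+c+8$.*

1. *Suppose $\lambda+\lambda'\neq0$ for all eigenvalues $\lambda,\lambda'$ of $G$, equal or not. Then this holds for every map built from $H^0$ by finitely many concatenations, continuous nodewise maps, and multiplications by $G$ or $A$. Examples are GCNII [6], EGNN [26] and GIN [23].*
2. *Suppose $G$ is invertible, and any two nodes differ in degree or in their adjacency to some node of unique degree. Then this holds for every continuous map.*

A uniformly random graph satisfies the hypotheses of part 2 with probability tending to one. The degree condition is proved in [3], and invertibility follows from [7].

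## 4. How Pooling Undoes Smoothing: An Exact Program

We first describe a machine that has exact threshold tests but, like a GCN, smooths all of its data at every step.

Its registers hold functions on the nodes. At time $t$, the $d$ *input registers* hold $P^t\xi_i$. There are three further registers, $q$, $s$ and $z$. A *mask* at time $t$ is an indicator $\mathbf 1\{q(t)+\kappa>\tau\}$ with $\tau\in\mathbb R$.

Fix reals $\theta_1,\theta_2,\dots$ such that $1,\theta_1,\theta_2,\dots$ are linearly independent over the countable field generated by the entries of $P$ and $\kappa$ on $\mathcal G$. A *step* executes at most one of the following instructions and then multiplies every register by $P$.

- **Combine.** Replace $s$ or $z$ by a linear combination of $s$, $z$, $\mathbf 1$ and the input registers.
- **Masked addition.** Add $\gamma\,m\odot g$ to $s$ or $z$, where $\gamma\in\mathbb R$, $m$ is a mask, and $g$ is $s$ or an input register.
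- **Pool.** Replace $s$ by $\Pi s$.
- **Store.** Add $\theta_jm$ to $q$, where $m$ is a mask and $\theta_j$ is the next unused constant.
- **Test.** Add $\theta_j\mathbf 1\{z>0\}$ to $q$, where $\theta_j$ is the next unused constant.

A *program* is a finite list of steps that starts at some time $t_0$ with $q=s=z=0$. The same list is used for all graphs and inputs.

### 4.1 A Memory That Survives Smoothing

At a given stage of a program, a *case* is a graph together with a list of test outcomes that occurs for at least one input. There are finitely many cases. In each case $q$ is a fixed vector, and every register is given by an affine formula in $x$.

Let $\Omega$ be the disjoint union of the node sets of all current cases. When a test splits a case, we copy functions on its nodes to each of the new cases. On $\Omega$ we have
$$q(t)=\sum_j\theta_jP^{t-t_j}m_j,$$
where $m_j\in\{0,1\}^\Omega$ was added at time $t_j<t$. Define
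$$\mathcal U_t=\operatorname{span}\{\mathbf 1,\ P^{t-t_j}m_j\text{ for all }j\},$$
and let $\mathcal A_t$ be the space of functions on $\Omega$ that are constant on the level sets of $q(t)+\kappa$.

The masks at time $t$ span $\mathcal A_t$. By the choice of the $\theta_j$, the space $\mathcal A_t$ is the algebra generated by $\mathcal U_t$ and $\kappa$ under entrywise products.

Call the memory *settled* if, for as long as nothing more is added to $q$, two conditions hold:

- $P\mathcal A_t=\mathcal U_{t+1}$;
- $\mathcal U_t$, $\mathcal A_t$ and the set of masks depend only on the parity of $t$.

We then write $\mathcal U_p$ and $\mathcal A_p$ for $p\in\mathbb Z/2$.

**Lemma 4.1.** *Every program can be continued, without tests, until its memory is settled.*

From now on we settle the memory at the start and after every test.

### 4.2 Reading and Writing

A *probe* is either $\mathbf 1$ or $\Pi(m\odot\xi_i)$, where $m$ is a mask at even times. Probes are constant across the nodes of the graph. A map $g$ of the graph and the input is *$p$-affine* if
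$$g=\sum_ku_k\odot s_k,\qquad u_k\in\mathcal A_p,\quad s_k\text{ probes}.$$
Here $u_k$ and the masks in the probes are restricted to the case to which the input belongs. The algebras $\mathcal A_p$ only grow as a program continues, so a $p$-affine map stays $p$-affine.

**Lemma 4.2.** *If $g$ is $0$-affine, the program can be continued, without adding to $q$, to a time $t$ at which $z=P^tg$. The length of the continuation does not depend on $g$.*

The next lemma splits each color class at the class mean of the input, until the input is constant on every class.

**Lemma 4.3.** *Every program can be continued until all the $\xi_i$ are $0$-affine.*

**Proposition 4.4.** *Let $F$ be an expression of parity $p$ with values in the range of $P$, and let $t_0\ge0$. There is a time $t_1$ such that, for every integer $T\ge0$ of parity $p$, some program running from $t_0$ to $t_1$ ends with*
$$z=P^{t_1}P^{-T}F$$
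*for every graph in $\mathcal G$ and every input.*

The running time does not depend on $T$. This breaks the circularity described in the introduction: a fixed number of steps compensates for any amount of later smoothing.

## 5. Controlling the Error on All Inputs

We now pass to networks. A *network step* on $r$ registers is one of the following.

- Every register is replaced by $P$ applied to a linear combination of the registers, $\mathbf 1$, and at most four shared ramps $(w_k)_+$. Each $w_k$ is a linear combination of the registers, $\mathbf 1$ and $\kappa$. If $\kappa$ occurs, at most three ramps are used.
- One register is multiplied by $\Pi$ and the others by $P$. The next step must be *idle*, meaning that it multiplies all registers by $P$.

**Lemma 5.1.** *Start from the registers $(\xi_1,\dots,\xi_d,0,\dots,0)$ and apply $T$ network steps. On any compact set of inputs, the final registers are computed exactly by a GCN-SCT of depth $T+1$ and width $r+4$. Each $U^l$ has at most one nonzero entry, which is on the diagonal.*

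A test is discontinuous, so we replace it by a ramp that rises between $\delta^2$ and $\delta$. On inputs that land on the ramp, the program may fail badly. The next lemma shows that it works on all other inputs, and that no input is affected at too many scales.

**Lemma 5.2.** *Let $\Lambda$ be a finite set of affine functions on $\mathbb R^N$, and let $K\subset\mathbb R^N$ be compact. There are $C,\delta_0>0$ such that the following hold.*

1. *For $x\in K$ and $0<\delta<\delta_0$, there is $x^*$ with $\|x-x^*\|\le C\delta^2$ such that, for all $\ell\in\Lambda$,*
$$\ell(x)\le\delta^2\ \Rightarrow\ \ell(x^*)\le0,\qquad\quad \ell(x)\ge\delta\ \Rightarrow\ \ell(x^*)>0.$$
2. *Let $0<\delta_1<\dots<\delta_{N+2}$ satisfy $C\delta_{j-1}\le\delta_j^2$. For every $x$, there is an index $j$ such that no $\ell\in\Lambda$ has $\ell(x)\in(\delta_j^2/2,\,2\delta_j)$.*

To prove Theorem 3.2, we run the program at $dn+2$ scales. An alarm register detects the runs that may have failed. A clipped update accepts a good run and ignores the failed ones. We use $d$ input registers, $c$ output registers, $q$, $s$, $z$ and the alarm. With the four ramps, this gives width $d+c+8$.

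**Remark 5.3.** One may instead pool after the linear part of the layer, so that $\alpha^l=u^l\odot(W^lH^{l-1}Ge)+b^l$. The width bound is unchanged. To pool a register $g$, place $Pg$ in its own channel and $Pg-\Pi g$ in a free ramp channel, and subtract them during the following idle step.

## 6. Concluding Remarks

With a smoothness control term, depth replaces width for graph convolution as it does for fully connected networks. A narrow network can reproduce any given GCN at arbitrarily large depth, for all bounded inputs at once. Over-smoothing therefore places no limit on what narrow GCN-SCTs can approximate.

These are statements about representation. We give no useful bound on $L_0$, and the weights of our construction grow as $\varepsilon\to0$. The results thus do not conflict with the contraction theorems of [5, 18], which assume bounded weights, and they say nothing about training. It remains open whether polynomial depth suffices, and what the best additive constant is.

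## Appendix A. Proofs in Section 3

Theorem 3.2 is proved in Appendix C.

**Proof of Theorem 3.1.** Take $\kappa=0$ if $F$ has no ordinary biases. By (2), the channels of $z^{L_F}-\beta^{L_F}\kappa$ are expressions of parity $L_F-1$ with values in the range of $P$. Apply Theorem 3.2 to them, and add the bias $\beta^{L_F}$ to the last layer. ∎

**Proof of Proposition 3.3.** On the cycle, $e$ is proportional to $\mathbf 1$. Let $k$ be the integer nearest to $n/3$. The row vector $f_v=\cos(2\pi kv/n)$ is an eigenvector of $G$ with eigenvalue $\nu=(1+2\cos(2\pi k/n))/3$, and $0<|\nu|\le4\pi/(9n)$. A width $w\le n/3-1$ therefore satisfies $(w+1)|\nu|<1/2$.

Consider such a network on the constant inputs $s\mathbf 1^\top$, $s\in[-1,1]$. All nodes have the same features $h^l(s)$. Start from the interval $[-1,1]$. At layer $l$, cut each current interval where one of the at most $w$ pre-activations changes sign. This gives at most $(w+1)^l$ intervals, and $h^l$ is affine on each of them.

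Call $s$ *good* if, for every hidden layer $l$, the set $[s-|\nu|^l,s+|\nu|^l]$ lies in one interval of level $l$. The remaining points have measure at most
$$\sum_{l\ge1}2\big((w+1)|\nu|\big)^l<2.$$
So a good $s$ exists.

For this $s$ and $|\tau|\le1$, the input $s\mathbf 1^\top+\tau f$ produces the feature $h^l(s+\tau\nu^lf_v)$ at node $v$ in layer $l$. This follows by induction: $h^l$ is affine on an interval containing all these arguments, and $fG=\nu f$. Hence the output is affine in $\tau$.

Now let $F_0(H)=((HG)\odot(HG))G$. Its second difference at $\tau=-1,0,1$ is $2\nu^2(f\odot f)G$. This vector is nonzero and independent of $s$. Write its largest absolute entry as $4\varepsilon_0$. The network then differs from $F_0$ by at least $\varepsilon_0$ at one of these three inputs.

Approximating the square by one hidden layer gives a two-layer GCN $F$ within $\varepsilon_0/3$ of $F_0$ on $\|H\|_\infty\le2$. Take $\varepsilon=\varepsilon_0/2$. ∎

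**Proof of Corollary 3.4.** In both parts $P$ is invertible. By Theorem 3.2, it suffices to approximate the target by expressions of parity $0$.

1. Distinct eigenvalues have distinct squares, so $P^{-1}$ is a polynomial in $P^2$. Hence $x_i=P^{-1}\xi_i$ is an expression, and every expression $g=P(P^{-1}g)$ has both parities.

   In the original coordinates, expressions therefore include $\mathbf 1^\top$, $e^\top$ and the rows of $H^0$. They are closed under linear combinations, positive parts and multiplication by $G$. On the fixed graph, $e_v$ determines the degree of $v$. By universal approximation, the closure of the expressions is stable under continuous nodewise maps of the features and the degree. Finally, $A=\tilde D^{1/2}G\tilde D^{1/2}-I$.

2. The function $\kappa$ separates different degrees. So if a node $u$ has unique degree, its indicator $\chi_u$ is a piecewise linear function of $\kappa$. The function $P\chi_u$ is positive exactly on $u$ and its neighbors.

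   By hypothesis, $\kappa$ and these functions $P\chi_u$ separate all nodes. Some linear combination of them is then injective. Consequently every node indicator $\chi_v$ is an expression of both parities.

   Whenever $\|g\|_\infty\le B$,
   $$\chi_v\odot g=\big(g+B(2\chi_v-\mathbf 1)\big)_+-B\chi_v.$$
   On a compact set, each constant function $\xi_i(v)\mathbf 1=\Pi(\chi_v\odot\xi_i)/\pi_v$ is therefore an expression. These numbers are linear coordinates for the input. Approximate each output entry by a ReLU network in them, multiply by the corresponding $\chi_v$, and sum over $v$. ∎

## Appendix B. Proofs in Section 4

**Proof of Lemma 4.1.** While nothing is added to $q$, we have $\mathcal U_{t+1}=P\mathcal U_t$. These spaces lie in the range of $P$, so their dimension stays constant.

Suppose that at some future time $t$ there is a mask $m$ with $Pm\notin\mathcal U_{t+1}$. Wait until $t$ and store $m$. This raises the dimension and leaves $\Omega$ unchanged, so it can happen only finitely often. Afterwards, at all later times,
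$$P\mathcal A_t\subseteq\mathcal U_{t+1}=P\mathcal U_t\subseteq P\mathcal A_t.$$

The set $\Omega$ has finitely many partitions, so there are finitely many possible spaces $\mathcal U_{t+1}=P\mathcal A_t$. Thus $P^k\mathcal U_t=\mathcal U_t$ for some $t$ and some $k\ge1$. Since $P$ is diagonalizable with real spectrum, $P^2$ is a polynomial in $P^{2k}$. Hence $P^2\mathcal U_t=\mathcal U_t$. From then on, both $\mathcal U_t$ and $\mathcal A_t$ have period two.

Finally, fix two points of $\Omega$ and a parity of $t$. The difference of their values of $q(t)+\kappa$ is a finite sum $\sum_\mu c_\mu\mu^t$ with all $\mu>0$. It is identically zero or eventually of one strict sign. After a further wait, the ordering of the values depends only on the parity of $t$, and so does the set of masks. ∎

We record three properties of a settled memory:
$$P:\mathcal U_p\to\mathcal U_{p+1}\text{ is bijective},\qquad R\mathcal A_p=\mathcal U_p,\qquad \Pi\mathcal A_p\subseteq\mathcal U_0\cap\mathcal U_1.\tag{3}$$
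The first holds because $P$ is injective on its range. The second holds because $R$ is a polynomial in $P^2$ with no constant term. The third follows from $P^t\to\Pi$ along both parities.

**Proof of Lemma 4.2.** Let $k$ be the number of distinct nonzero eigenvalues of $P^2$ on $\Omega$. Take any $k$ consecutive even times $t_1<\dots<t_k$. By the Vandermonde determinant, there are coefficients $\gamma_j$ and $\gamma_j'$ with
$$\sum_j\gamma_j\lambda^{t_j}=1=\sum_j\gamma'_j\lambda^{-t_j}$$
for every nonzero eigenvalue $\lambda$ of $P$.

*Reading a probe.* Let $m$ be a mask at even times. Set $s=0$. Over one such window, add $\gamma_j\,m\odot P^{t_j}\xi_i$ to $s$ at time $t_j$, and then pool. Since $\Pi P=\Pi$ and $\xi_i$ lies in the range of $P$, the result is
$$\Pi\Big(m\odot\sum_j\gamma_jP^{t_j}\xi_i\Big)=\Pi(m\odot\xi_i).$$
The probe $\mathbf 1$ is loaded directly. In both situations $s$ is constant across the nodes, so $P$ leaves it unchanged.

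*Writing it.* Let $m'$ be a mask at even times and let $\gamma\in\mathbb R$. Over a later window, add $\gamma\gamma_j'\,m'\odot s$ to $z$ at time $t_j$. At every time $t>t_k$, the total contribution to $z$ is
$$\gamma\,s\odot\sum_j\gamma_j'P^{t-t_j}m'=P^t(\gamma\,m'\odot s).$$

The masks span $\mathcal A_0$, so $g$ is a linear combination of products of a mask and a probe. Set $z=0$ and treat all such pairs in turn, including those with coefficient zero. The number of steps does not depend on $g$. ∎

**Proof of Lemma 4.3.** Fix $i$. In each case $\omega$, let $E$ be the orthogonal projection onto the restricted space $\mathcal A_0|_\omega$.

Let $S\subseteq\Omega$ be one of the level sets that define $\mathcal A_0$. By (3), $\Pi\mathbf 1_S\in\mathcal A_0$, so this function has a single value $\pi_S>0$ on $S$. Therefore
$$E\xi_i=\sum_S\pi_S^{-1}\,\mathbf 1_S\odot\Pi(\mathbf 1_S\odot\xi_i),$$
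which is $0$-affine.

Perform the following *round*. Use Lemma 4.2 and the $i$th input register to obtain $z=P^t(\xi_i-E\xi_i)$ at an even time $t$. Test $z$, and settle the memory.

Consider an input in case $\omega$ for which $\xi_i\ne E\xi_i$ before the round. The space $\mathcal A_0|_\omega$ is invariant under the self-adjoint map $P^2$. So $E$ commutes with $P^2$ and with $R$. It follows that $z$ is nonzero, lies in the range of $P$, and is orthogonal to $\mathcal A_0|_\omega$. In particular $z$ has mean zero, so $m=\mathbf 1\{z>0\}$ satisfies $\langle m,z\rangle>0$.

We claim that $Pm\notin\mathcal U_1|_\omega$. Otherwise $Pm=Pu$ for some $u\in\mathcal U_0|_\omega$. Then $m-u$ lies in the kernel of $P$, and so it is orthogonal to $z$. This gives $\langle m,z\rangle=\langle u,z\rangle=0$, a contradiction.

The round therefore raises the dimension of $\mathcal U_t$ restricted to the case of this input. That dimension never decreases and is at most $n$. Once $\xi_i=E\xi_i$ holds for an input, it continues to hold. After $n$ rounds it thus holds for every graph and every input, and $\xi_i$ is $0$-affine. Repeat for each $i$. ∎

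**Proof of Proposition 4.4.** We show by induction on Definition 2.1 that any program can be continued until a given expression of parity $p$ is $p$-affine.

Lemma 4.3 handles the $\xi_i$. The functions $\mathbf 1$ and $\kappa$ lie in both algebras. Linear combinations are immediate. Since probes are constant across nodes,
$$P\sum_ku_k\odot s_k=\sum_k(Pu_k)\odot s_k,\qquad \Pi\sum_ku_k\odot s_k=\sum_k(\Pi u_k)\odot s_k.$$
Together with $P\mathcal A_p=\mathcal U_{p+1}$ and (3), this handles $P$ and $\Pi$.

For the positive part, write a $p$-affine map as $g=\sum_S\mathbf 1_S\odot g_S$. Here $S$ runs over the current level sets of $\mathcal A_p$, and each $g_S$ is a linear combination of probes. Each $g_S$ is $0$-affine and fixed by $P$. By Lemma 4.2, we can put it into $z$ and test it.

The outcome $m_S=\mathbf 1\{g_S>0\}$ is constant on each new case. So it is fixed by $P$ and belongs to both of the new spaces $\mathcal U_0$ and $\mathcal U_1$. After all these tests,
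$$g_+=\sum_S(\mathbf 1_S\odot m_S)\odot g_S$$
is $p$-affine. This completes the induction.

We have now reached $F=\sum_ku_k\odot s_k$ by a program that does not involve $T$. Since $F=RF$, we may replace each $u_k$ by $Ru_k\in\mathcal U_p$. For $T$ of parity $p$, (3) gives $P^{-T}Ru_k\in\mathcal U_0$. So $P^{-T}F$ is $0$-affine. Lemma 4.2 finishes the program at a time that is independent of $T$. ∎

## Appendix C. Proofs in Section 5

**Proof of Lemma 5.1.** Let $g_1(t),\dots,g_r(t)$ be the registers at time $t$. They are continuous in the input. So there is $B_t$ with $g_i(t)+B_t\mathbf 1\ge0$ for all $i$, all graphs, and all inputs in the compact set.

In hidden layer $t+1$, use the pre-activations $g_i(t)+B_t\mathbf 1$ and the arguments $w_k$ of the ramps in step $t$. If $\kappa$ occurs in them, use the spare channel for $\sigma(\kappa)=\kappa$. The activation leaves the first $r$ channels unchanged. Moreover,
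$$(w_k)_+=\frac{\sigma(w_k)-aw_k}{1-a}.$$
Thus all registers and ramps are linear combinations of $\mathbf 1$ and the channels of this layer.

After a step of the first kind, the next pre-activations therefore have the form (2) with $U=0$, because $P\mathbf 1=\mathbf 1$. After a pooling step, the pooled register is the mean of its own channel minus $B_t$. This uses one diagonal entry of $U$. No other channel of the new layer depends on that mean, because the next step is idle.

The first layer has the form (2) since $\xi_i=Px_i$. Layer $T+1$ outputs the required registers at time $T$. ∎

**Proof of Lemma 5.2.** For part 1, let $\Lambda'=\{\ell\in\Lambda:\ell(x)\le\delta^2\}$. If $\Lambda'$ is empty, take $x^*=x$.

Suppose the system $\{\ell\le0:\ell\in\Lambda'\}$ has no solution. Then $\max_{\ell\in\Lambda'}\ell$ has a positive minimum on $K$. There are finitely many subsets of $\Lambda$, so this is impossible once $\delta_0$ is small.

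Hoffman's bound now gives a solution $x^*$ within $C\delta^2$ of $x$, with one constant for all subsets. If $\ell(x)\ge\delta$, then $\ell(x^*)\ge\delta-O(\delta^2)$, which is positive for small $\delta_0$.

For part 2, suppose that each $j$ has a function $\ell_j\in\Lambda$ with $\ell_j(x)\in(\delta_j^2/2,2\delta_j)$. Affine functions form a space of dimension $N+1$, and $\ell_1\neq0$. Hence $\ell_j=\sum_{i<j}\gamma_i\ell_i$ for some $j\ge2$. Only finitely many tuples of functions occur, so after enlarging $C$ we may take $\sum_i|\gamma_i|\le C/4$. Then
$$\ell_j(x)\le C\delta_{j-1}/2\le\delta_j^2/2,$$
a contradiction. ∎

**Proof of Theorem 3.2.** Let $F_1,\dots,F_c$ be the target expressions, and put $J=dn+2$. Add output registers $y_1,\dots,y_c$ and an alarm register $\varphi$, all initially zero.

*Step 1: the schedule.* For each $i\le c$ and $j\le J$ in turn, schedule a *run* $(i,j)$. It consists of the program of Proposition 4.4 for $F_i$, followed by four closing steps described below. The time $T_0$ at which the last run ends depends only on the $F_i$ and on $\mathcal G$.

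Now fix any $T\ge T_0$ of parity $p$, and idle from time $T_0$ to time $T$. This fixes all the programs. Put
$$f_i(t)=P^tP^{-T}F_i,$$
so that $f_i(t+1)=Pf_i(t)$ and $f_i(T)=F_i$.

Fix $\rho$ and $\varepsilon$. For each graph, let $K$ be the compact set of admissible inputs. Let $\Lambda$ consist of the affine formulas for the entries of the tested vectors, over all runs, tests and cases of that graph. Choose the constants of Lemma 5.2 to work for all graphs in $\mathcal G$. Take scales $\delta_1<\dots<\delta_J<\min\{\delta_0,1\}$ with $C\delta_{j-1}\le\delta_j^2$. The largest scale $\delta_J$ is specified in Step 3.

*Step 2: continuous instructions.* We may assume that each mask threshold $\tau$ differs from all the finitely many values of $q+\kappa$ in the current cases. Put $w=q+\kappa-\tau\mathbf 1$. Replace the product $m\odot g$ by
$$(g+Bw)_+-(Bw)_+,$$
with $g=\mathbf 1$ for a store instruction. Choose $B$ so large that $B|w|\ge|g|$ for the formulas of every case, evaluated anywhere on $K$. The replacement is then exact whenever the registers are given by the formulas of some case.

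In run $(i,j)$, write $\delta=\delta_j$. Replace $\mathbf 1\{z>0\}$ in each test by
$$\frac{(z-\delta^2)_+-(z-\delta)_+}{\delta-\delta^2}.$$
In the same step, add $\psi(z)$ to $\varphi$. Here $\psi\ge0$ is the tent function with support $[\delta^2/2,2\delta]$ and peak at $\delta$. We scale it so that $\pi_v\psi\ge1$ on $[\delta^2,\delta]$ for every node $v$ of every graph. The step uses four ramps, with breakpoints $\delta^2/2$, $\delta^2$, $\delta$ and $2\delta$.

The first three closing steps pool $\varphi$, idle, and replace $\varphi$ by $M(1-\varphi)_+$. Here $M=M_0+2\varepsilon$, where $M_0$ bounds $\|f_i(t)\|_\infty$ for all $i$, all $t\le T$, all graphs and all $x\in K$. The fourth closing step sets
$$y_i\leftarrow P\big(y_i+(z-y_i+\varphi)_+-(z-y_i-\varphi)_+-\varphi\big)\tag{4}$$
and resets $q$, $s$, $z$ and $\varphi$ to zero.

All these are network steps. The input registers are only ever multiplied by $P$, so every run starts from the correct state.

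*Step 3: one run.* Fix a graph, an input $x\in K$ and a run $(i,j)$. Let $x^*$ be given by Lemma 5.2(1) with $\delta=\delta_j$. Compare the continuous run on $x$ with the exact run on $x^*$.

Suppose the two runs have had the same test outcomes so far. Then the registers $q$, $s$ and $z$ of the continuous run equal the formulas for the case of $x^*$, evaluated at $x$. So each entry in the next test equals $\ell(x)$ for some $\ell\in\Lambda$. If none of these entries lies in $[\delta^2,\delta]$, Lemma 5.2(1) shows that the outcomes agree again. Induction over the tests, and the definition of $\psi$, give three conclusions.

- **(a)** If no tested entry lies in $[\delta^2,\delta]$, then $\|z-f_i(t)\|_\infty\le C_1\delta^2$ when (4) is executed. Indeed, the affine formula for $z$ agrees with $f_i(t)$ at $x^*$, and both are Lipschitz. The constant $C_1$ does not depend on the scales.
- **(b)** If some tested entry lies in $[\delta^2,\delta]$, then the pooled alarm is at least $1$. Hence $\varphi=0$ in (4).
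- **(c)** If no $\ell\in\Lambda$ has $\ell(x)\in(\delta^2/2,2\delta)$, then (a) applies and the alarm stays zero. Hence $\varphi=M$ in (4).

Choose $\delta_J$ so small that $C_1\delta_J^2\le\varepsilon$ for all runs and graphs.

*Step 4: combining the runs.* Let $\Delta(t)=\|y_i(t)-f_i(t)\|_\infty$. Initially $\Delta\le M_0$. Multiplication by $P$ does not increase $\Delta$.

Before $P$ is applied, update (4) adds to $y_i$ the difference $z-y_i$, clipped entrywise to $[-\varphi,\varphi]$. In situation (b) it adds nothing. In situation (a) each new entry lies between the corresponding entries of $y_i$ and $z$. So in both situations, the new error is at most $\max\{\Delta,\varepsilon\}$.

In situation (c) we have $\|z-y_i\|_\infty\le\max\{M_0,\varepsilon\}+\varepsilon\le M$. No clipping occurs, and the new error is at most $\varepsilon$.

By Lemma 5.2(2), every input is in situation (c) for at least one $j$. From that run onward, $\Delta\le\varepsilon$. In particular,
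$$\|y_i(T)-F_i\|_\infty\le\varepsilon.$$
Returning to the original coordinates multiplies the error at node $v$ by $e_v\le1$.

We have used $d+c+4$ registers. Lemma 5.1 gives a GCN-SCT of width $d+c+8$ and depth $T+1$, with the stated form of the $U^l$. It has no ordinary biases when $\kappa=0$. The theorem holds with $L_0=T_0+1$. ∎
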